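# On superposition coding for skew-symmetric 3-receiver broadcast channels: a counterexample and a new converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the 3-receiver broadcast channel in which every receiver wants a common message and two of them also want a second message. Nair and Wang stated that superposition coding achieves capacity when these two receivers form the binary skew-symmetric channel and the third is a BSC($p$). We show that this is false for $0.205\le p\le 0.218$. We then prove it on two short intervals of $p$ outside the known classes, and determine part of the capacity boundary for every $p$. The partial converse extends to every binary-input skew-symmetric pair having an output that identifies the input, with any symmetric third receiver of positive capacity and bounded likelihood ratio. It rests on a three-channel entropy inequality for strongly biased inputs, proved by complex interpolation.

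## I. Introduction

Körner and Marton [1] found the capacity region of the 2-receiver broadcast channel with degraded message sets. With more receivers the region is known only for special classes [2], [3], [4]. Here receivers $Y_1,Y_2$ decode $(M_0,M_1)$ and receiver $Y_3$ decodes $M_0$. We write $W_k$ for the channel to $Y_k$ and $\mathcal C$ for the capacity region. Alphabets are finite, logarithms are natural, and $h$ is the binary entropy function.

**Bound 1** (superposition coding [1], [5]). Let $\mathcal S$ be the set of nonnegative pairs satisfying
$$R_0\le I(U;Y_3),\qquad R_1\le\min_{k=1,2}I(X;Y_k|U),\qquad R_0+R_1\le\min_{k=1,2}I(X;Y_k)$$
for some $U\to X\to(Y_1,Y_2,Y_3)$. Then $\mathcal S\subseteq\mathcal C$.

Equality is known in the following cases [3], [5]:

- both $Y_1$ and $Y_2$ are less noisy than $Y_3$;
- $Y_3$ is a function of $X$;
- one of $Y_1,Y_2$ is less capable than another receiver.

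Equality does not always hold. Nair and Yazdanpanah [6] showed that a two-letter extension beats Bound 1 on a product of erasure channels.

We consider binary-input channels with $W_2(y|x)=W_1(y|1-x)$, which we call a *skew-symmetric pair*. We take $W_3$ to be *symmetric*, meaning that complementing the input only permutes the outputs. For uniform $X$, put
$$C=I(X;Y_1)=I(X;Y_2),\qquad C_3=I(X;Y_3).$$
An output is *revealing* if exactly one input can produce it.

The main example is the channel of Nair and Wang [5], which we call the *BSSC/BSC channel*. There $W_1$ maps $0$ to $0$ and $1$ to a fair bit, and $W_3$ is a BSC($p$) with $0\le p\le\frac12$. Put $\theta=(1-2p)^2$. For $p\le p_{max}\approx0.184$ we have $C_3\ge C$, and time division is optimal. For $p\ge p_{ln}=\frac12(1-1/\sqrt5)\approx0.276$ the less noisy case applies. For $p_{max}<p<p_{ln}$ none of the listed cases applies.

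The main theorem of [5] asserts that $\mathcal C=\mathcal S$ for all $p$, but its converse contains an error. Symmetrizing the code gives $(U_1,X)$ the law of $(U_2,1-X)$, up to relabelling $U_2$. Complementing $X$ exchanges $Y_1$ and $Y_2$, so this yields $I(X;Y_1|U_1)=I(X;Y_2|U_2)$. The converse instead uses $I(X;Y_2|U_1)=I(X;Y_2|U_2)$.

This paper makes two contributions. The first is that the asserted theorem is itself false. The second is a converse that needs no ordering of the receivers.

**Theorem 1.** For the BSSC/BSC channel:

(a) If $0.205\le p\le0.218$, then $\mathcal C$ is strictly larger than $\mathcal S$.

(b) There is $\epsilon_0>0$ such that $\mathcal C=\mathcal S$ for $p\le p_{max}+\epsilon_0$ and for $p\ge p_{ln}-\epsilon_0$.

(c) If $p_{max}<p<\frac12$, the two regions agree in a neighbourhood of $(C_3,0)$. If $0.26\le p<p_{ln}$, they also agree on $R_0\le\log2-h(p+t-2pt)$, where $t=2-\frac{2}{5\theta}$.

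**Theorem 2.** Consider a skew-symmetric pair with a revealing output, and fix $L<\infty$ and $c_0>0$. There is $\eta>0$ such that, for every symmetric $W_3$ with
$$C_3\ge c_0,\qquad W_3(y|x)\le L\,W_3(y|1-x)\quad\text{for all }x,y,$$
the regions $\mathcal C$ and $\mathcal S$ contain the same pairs with $R_0+R_1\le C_3+\eta$. If also $C_3\ge C-\eta$, then $\mathcal C=\mathcal S$.

Remark 3 of [5] proposes extending the symmetrization argument to other skew-symmetric channels. The next result shows that symmetry alone suffices only in the trivial case.

**Theorem 3.** A skew-symmetric pair has $\mathcal C=\mathcal S$ for every symmetric $W_3$ if and only if $W_1$ is itself equivalent to a symmetric channel.

The constants $\epsilon_0$ and $\eta$ given by our proof are very small. We do not evaluate $\mathcal C$ completely in case (a), nor decide whether $\mathcal C=\mathcal S$ for the values of $p$ outside (a) and (b).

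Section II puts both regions in a common form. Section III gives the counterexamples, and Section IV the converse.

## II. Evaluation of the two regions

### A. A common description

Let $P$ be a law on $\{0,1\}^n$, and let $Q_k$ be the output law of $W_k$ under a uniform input. Define
$$I_k(P)=I(X^n;Y_k^n),\qquad D_k(P)=D(PW_k^n\,\|\,Q_k^n).$$
A bar denotes the average over $k=1,2$. Since $I_k(P)=\sum_iE\,D(W_k(\cdot|X_i)\|Q_k)-D_k(P)$, the symmetries give
$$\bar I=nC-\bar D,\qquad I_3=nC_3-D_3 .$$
If $E\sum_iX_i=n/2$, then also $I_k=nC-D_k$ for $k=1,2$. Writing $P_U$ for the law of $X^n$ given $U$, we have
$$I(U;Y_k^n)=E\,D_k(P_U)-D_k(P)=I_k(P)-E\,I_k(P_U).\tag{1}$$

Associate with $P$ the rate pair and the functional
$$\mathbf r(P)=\Big(\tfrac1nD_3(P),\;C-\tfrac1n\bar D(P)\Big),\qquad F_\lambda(P)=\bar I(P)-\lambda I_3(P).$$
Put $G_n(\lambda)=\frac1n\max_PF_\lambda(P)$ and $G=\sup_nG_n$.

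Let $\mathcal H$ be the closed convex hull of the nonnegative pairs dominated by some $\mathbf r(P)$. Define $\mathcal H_1$ likewise, using only $n=1$. Let $\mathcal T$ be the triangle of nonnegative pairs with $R_0+R_1\le C$.

**Lemma 1.** We have $\mathcal S=\mathcal H_1\cap\mathcal T$ and $\mathcal C=\mathcal H\cap\mathcal T$. Equivalently, $\mathcal S$ consists of the pairs in $\mathcal T$ with
$$\lambda R_0+R_1\le\lambda C_3+G_1(\lambda)\quad\text{for all }\lambda\ge1,\tag{2}$$
and $\mathcal C$ has the same description with $G$ in place of $G_1$.

*Proof.* The right side of (2) is the support function of $\mathcal H_1$ in direction $(\lambda,1)$, and likewise for $\mathcal H$ and $G$. For uniform $P$ we have $\mathbf r(P)=(0,C)$, so the constraints with $\lambda<1$ are redundant on $\mathcal T$. Thus the two descriptions are equivalent.

By (1), a pair in $\mathcal S$ is dominated by $E\,\mathbf r(P_U)$, and its sum is at most $C$. Fano's inequality with $U=M_0$ gives the same conclusion for $\mathcal C$, up to $o(1)$.

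Conversely, take a convex combination of single-letter points. As in [5], split the weight of each law equally between it and its complement, and let $U$ select the law. Then $X$ is uniform, and Bound 1 gives $\mathcal H_1\cap\mathcal T\subseteq\mathcal S$.

It remains to show $\mathcal H\cap\mathcal T\subseteq\mathcal C$. Taking products of laws shows that the points $\mathbf r(P)$ are dense in their convex hull. So it suffices to achieve the pairs of $\mathcal T$ dominated by one $\mathbf r(P)$, where $P$ has length $l$, say.

Concatenate $N$ independent samples of $P$ and $N$ of its complement. Permute the $n=2Nl$ positions by a uniform permutation $U$. Then
$$I(X^n;Y_k^n|U)=nC-2N\bar D(P),\qquad k=1,2.$$
The law $\tilde P$ of $X^n$ is uniform on each weight class, and the normalized weight tends to $\frac12$ in probability. Hence $D_k(\tilde P)\le n\log2-H(X^n)=o(n)$ for all $k$. It follows that
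$$I(U;Y_3^n)=2ND_3(P)-o(n),\qquad I(X^n;Y_k^n)=nC-o(n)\quad(k=1,2).$$
Apply Bound 1 to $n$ channel uses and let $N\to\infty$. ∎

### B. One letter and one repeated letter

For a binary-input channel $W$, let
$$\xi(y)=\frac{W(y|1)-W(y|0)}{W(y|1)+W(y|0)},$$
and let $\mu_j=E\,\xi(Y)^j$ under a uniform input.

The input law with $\Pr(X=1)=\frac{1+m}2$ has output density $1+m\xi(y)$ relative to $Q$. The law $P_{rep}$, uniform on $\{00,11\}$, has output density $1+\xi(y)\xi(y')$ relative to $Q^2$. Expanding $(1+z)\log(1+z)$ shows that the two relative entropies are
$$\sum_{j\ge2}\frac{(-m)^j\mu_j}{j(j-1)}\qquad\text{and}\qquad\sum_{j\ge2}\frac{(-1)^j\mu_j^2}{j(j-1)}.\tag{3}$$

The odd moments of $W_1$ and $W_2$ have opposite signs, so they cancel in $\bar D$ for a single letter. For $P_{rep}$ they are squared, and they lower both $D_1$ and $D_2$. A symmetric $W_3$ has vanishing odd moments and gets no such reduction. This effect produces all our counterexamples.

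### C. The inner bound for the BSSC/BSC channel

Here $W_1$ has $\mu_j=\frac14+\frac34(-\frac13)^j$, and $W_3$ has $\xi=\pm\sqrt\theta$. Put $\psi(z)=\sum_{j\ge1}\frac{z^j}{2j(2j-1)}$. The single-letter points are $\mathbf r(m)=(g(m),C-f(m))$ for $0\le m\le1$, where
$$f(m)=h(\tfrac14)-\tfrac12h(\tfrac{1+m}4)-\tfrac12h(\tfrac{1-m}4),\qquad g(m)=\psi(\theta m^2).$$
The following is essentially Claim 1 of [5]. We include an analytic proof.

**Claim 1.** For $0<\theta\le\frac12$, the ratio $\kappa=f'/g'$ increases strictly on $(0,1)$, from $\kappa(0):=1/(3\theta)$ to $\infty$.

*Proof.* With $u=m^2$,
$$\frac{f''}{g''}=\frac{(3-u)(1-\theta u)}{\theta(1-u)(9-u)}.$$
Its logarithmic derivative in $u$ is at least $(1-\frac13-\theta)/(1-u)>0$. Since $f'(0)=g'(0)=0$, the ratio $f'/g'$ increases too. Finally, $f'(m)=\frac18\log\frac{(3+m)(1+m)}{(3-m)(1-m)}$ is unbounded, while $g'$ is bounded. ∎

Consequently $\mathbf r(m)$ attains equality in (2) for $\lambda=\kappa(m)$.

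## III. Revisiting the inner bound

We first prove Theorem 1(a), where $0.318<\theta\le0.3481$. Write $\mathbf r(P_{rep})=(a,C-b)$. Under $P_{rep}$, the two outputs of $W_1$ have law $(\frac58,\frac18,\frac18,\frac18)$, while $Q_1^2=(\frac9{16},\frac3{16},\frac3{16},\frac1{16})$. Therefore
$$b=\tfrac12\Big(\tfrac58\log\tfrac{10}9+\tfrac14\log\tfrac23+\tfrac18\log2\Big)=0.02556\ldots$$
By (3),
$$a=\tfrac12\psi(\theta^2)\ge\tfrac{\theta^2}4+\tfrac{\theta^4}{24}>0.0257>b.$$

### A. The range $0.318<\theta\le\frac13$

By Claim 1, $f(m)>g(m)$ for $m>0$. Hence the only pair in $\mathcal S$ with $R_0+R_1=C$ is $(0,C)$.

The pair $(a,C-a)$ lies in $\mathcal T$ and is dominated by $\mathbf r(P_{rep})$. By Lemma 1 it belongs to $\mathcal C\setminus\mathcal S$.

*Remark 1.* Two letters suffice in this range. Let a binary $U$ select $P_{rep}$ with small probability $\epsilon$, and choose the other conditional law so that $X^2$ is uniform. Then
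$$I(U;Y_3^2)=2a\epsilon+O(\epsilon^2)>2b\epsilon+O(\epsilon^2)=I(U;Y_k^2),\qquad k=1,2.$$
So the two-letter form of Bound 1 reaches sum rate $C$ with $R_0>0$.

### B. The range $\frac13\le\theta\le0.3481$

Evaluate all functions at $m=0.7$, and put $\lambda=\kappa(0.7)$. We have
$$f=0.08821\ldots,\qquad f'=0.27625\ldots,\qquad g\le\psi(0.3481\cdot0.49)<0.0880.$$
Thus $f>g$. Hence $\mathbf r(0.7)$ has sum below $C$, and $\lambda>1$ by Claim 1.

We show that $\mathbf r(P_{rep})$ violates (2) at this $\lambda$. This means $\lambda a-b>\lambda g-f$, or equivalently
$$\frac{g-a}{g'}<\frac{f-b}{f'}=0.2267\ldots\tag{4}$$
At $\theta=\frac13$ we have $g=0.08404\ldots$, $a=0.02831\ldots$ and $g'=0.24744\ldots$. The left side is then $0.2252\ldots$, so (4) holds.

The left side decreases with $\theta$. To see this, put $z=\theta m^2<\frac12$.

- The term $g/g'=\frac m2\,\psi(z)/(z\psi'(z))$ decreases, since $\psi$ has positive coefficients.
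- The term $a/g'$ increases, since $a/\theta^2$ increases and $g'/\theta^2=m^3\sum_{j\ge0}z^{j-1}/(2j+1)$ decreases for $z<\frac12$.

So (4) holds throughout the range. For small $\epsilon>0$, the pair $(1-\epsilon)\mathbf r(0.7)+\epsilon\,\mathbf r(P_{rep})$ lies in $\mathcal H\cap\mathcal T=\mathcal C$ and violates (2). This proves Theorem 1(a). ∎

### C. Other skew-symmetric pairs

*Proof of Theorem 3.* After merging outputs with equal $\xi$, the channel $W_1$ is symmetric exactly when all its odd moments vanish. In that case $W_1$ and $W_2$ are equivalent, and $\mathcal C=\mathcal S$ by [1].

Otherwise fix $0<\alpha<1$. Let $W_3$ erase with probability $1-\alpha$. If it does not erase, it picks $k\in\{1,2\}$ uniformly and reports $k$ together with an output of $W_k$. This channel is symmetric, with even moments $\alpha\mu_j$.

For one letter, $D_3=\alpha\bar D$. So $\mathcal S$ attains sum rate $C$ only at $R_0=0$. However, by (3),
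$$D_3(P_{rep})-\bar D(P_{rep})=\sum_{j\ge3\text{ odd}}\frac{\mu_j^2}{j(j-1)}-(1-\alpha^2)\sum_{j\ge2\text{ even}}\frac{\mu_j^2}{j(j-1)},$$
which is positive for $\alpha$ near $1$. As in Section III-A, $\mathcal C\ne\mathcal S$. ∎

*Remark 2.* Here $C_3=\alpha C$ is arbitrarily close to $C$. If $W_1$ has no revealing output, the likelihood ratios of $W_3$ are bounded uniformly in $\alpha$. Hence neither the revealing output nor the bound $L$ can be dropped from Theorem 2.

## IV. Revisiting the converse

Let $T(Y^n)=\sum_iH(Y_i)-H(Y^n)$, the relative entropy between the law of $Y^n$ and the product of its marginals. Then
$$F_\lambda(P)=\sum_iF_\lambda(P_{X_i})+\lambda T(Y_3^n)-\tfrac12\big(T(Y_1^n)+T(Y_2^n)\big).\tag{5}$$
We will show that, for large $\lambda$, the $T$ terms have a nonpositive sum whenever $P$ is a maximizer.

### A. An inequality for three channels

Suppose that some input produces a revealing output of $W_1$ with probability $\delta>0$. Put
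$$M=16\delta^{-3},\qquad B=1+\delta^{-1}+(4M)^{1/\delta}.$$

**Lemma 2.** Let $0<s<1$, and suppose $\min_x\Pr(X_i=x)\le s$ for every $i$. Let $J^n$ be the output of a BSC($\epsilon$) with input $X^n$, where $Bs^{\delta/4}\le\epsilon<\frac12$. Then
$$T(J^n)\le\tfrac12\big(T(Y_1^n)+T(Y_2^n)\big).$$

The proof adapts complex interpolation [7] to the mean logarithm of a polynomial, an analogue of Mahler's measure [8]. It uses the following one-letter fact, proved in the Appendix.

**Claim 2.** For $0<\beta\le1$, put $N_\beta(0)=\beta$ and $N_\beta(1)=(4M/\beta)^{1/\delta}$. Let $Y\sim\mathrm{Ber}(\delta)$ and $\zeta=Y/\delta-1$. For all vectors $w,v$ in a complex Hilbert space,
$$E\log\big(\|w+\zeta v\|^2+N_\beta(Y)\|v\|^2\big)\ge\log\|w\|^2.$$

*Proof of Lemma 2.* Constant coordinates contribute nothing, so discard them.

Letterwise processing cannot increase $T$. We may therefore replace each $Y_{ki}$, $k=1,2$, by the indicator of the revealing output. Each of the two channels now has an *active* input, which yields $\mathrm{Ber}(\delta)$, while the other input yields $0$. Their active inputs are opposite.

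Put $s_i=EX_i$. For a complex multi-affine polynomial and positive weights $\rho_i$, write
$$q(x)=\sum_{S\subseteq[n]}q_S\prod_{i\in S}(x_i-s_i),\qquad\|q\|_\rho^2=\sum_S|q_S|^2\prod_{i\in S}\rho_i.$$
We write $\|q\|_\epsilon$ when all weights equal $\epsilon$.

*Step 1: some $q$ satisfies $\|q\|_\epsilon\le1$ and $E\log|q(X^n)|^2\ge T(J^n)$.*

Let $\nu$ be the product of the marginals of $J^n$, and let $\ell$ be the density of $J^n$ with respect to $\nu$. Put $Z_i=(J_i-\epsilon)/(1-2\epsilon)$. Given $X^n$, the $Z_i$ are independent, with means $X_i$ and variance $\epsilon(1-\epsilon)/(1-2\epsilon)^2\ge\epsilon$.

Let $q$ be the multi-affine polynomial with $q(Z^n)=\sqrt{\ell(J^n)}$. Then $q(x)=E[\sqrt\ell\mid X^n=x]>0$ on $\{0,1\}^n$, and Jensen's inequality gives
$$E\log q(X^n)^2\ge E\log\ell=T(J^n).$$
Under $\nu$, the $Z_i-s_i$ are independent and centred, with variance at least $\epsilon$. Hence $\|q\|_\epsilon^2\le E_\nu\ell=1$.

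*Step 2: fix $k\in\{1,2\}$, let $\pi_i$ be the probability that $X_i$ is active for $Y_k$, and put $\rho_i=B\pi_i^{\delta/2}$. Then every $q$ satisfies*
$$E\log|q(X^n)|^2\le T(Y_k^n)+\log\|q\|_\rho^2.\tag{6}$$

Drop the index $k$. Let $Z_i'=Y_i/\delta$ if the active input is $1$, and $Z_i'=1-Y_i/\delta$ otherwise. With independent fair signs $\sigma_i$ and $\beta_i=\pi_i^{\delta/2}$, put
$$\hat Z_i=Z_i'+\sigma_i\sqrt{N_{\beta_i}(Y_i)}.$$
Condition on $X^n=x$, and define
$$\Phi_i=E_\sigma\,|q(\hat Z_1,\dots,\hat Z_i,x_{i+1},\dots,x_n)|^2 .$$

Fix $Y^{i-1}$. Let $w$ and $v$ be the values of $q$ and $\partial_iq$ at $(\hat Z^{i-1},x_i,\dots,x_n)$, viewed as square-integrable functions of $\sigma^{i-1}$. Then
$$\Phi_{i-1}=\|w\|^2,\qquad\Phi_i=\|w+(Z_i'-x_i)v\|^2+N_{\beta_i}(Y_i)\|v\|^2.$$
If $x_i$ is inactive, then $Z_i'=x_i$ and $\Phi_i\ge\Phi_{i-1}$. If $x_i$ is active, Claim 2 applies with $v$ or $-v$. Iterating over $i$ gives
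$$E[\log\Phi_n\mid X^n=x]\ge\log|q(x)|^2.$$

The quantity $\Phi_n$ is a function of $Y^n$ alone. Let $\nu'$ be the product of the marginals of $Y^n$. The variational formula for relative entropy gives
$$E\log\Phi_n\le T(Y^n)+\log E_{\nu'}\Phi_n.$$
Under $\nu'$, the $\hat Z_i-s_i$ are independent and centred, with variance at most
$$\pi_i/\delta+\beta_i+\pi_i(4M/\beta_i)^{1/\delta}\le\rho_i.$$
Hence $E_{\nu'}\Phi_n\le\|q\|_\rho^2$, which proves (6).

*Step 3: interpolation.* Let $A$ be the set of positions where the active input of $Y_1$ has probability at most $s$. Outside $A$, the active input of $Y_2$ has probability at most $s$. With $q$ from Step 1, define for complex $z\ne0$
$$q_z(x)=\sum_Sz^{|S\cap A|-|S\setminus A|}\,q_S\prod_{i\in S}(x_i-s_i),\qquad u(z)=E\log|q_z(X^n)|^2.$$
Each $q_z(x)$ is holomorphic in $z$, so $u$ is subharmonic.

Put $\tau=s^{-\delta/8}$, and apply (6) to $q_z$ with $k=1$ and $|z|=\tau$. In the norm, a position in $A$ contributes a factor at most $\tau^2Bs^{\delta/2}$. A position outside $A$ contributes at most $\tau^{-2}B$. Both numbers equal $Bs^{\delta/4}\le\epsilon$.

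Hence $\|q_z\|_\rho\le\|q\|_\epsilon\le1$, and $u\le T(Y_1^n)$ on $|z|=\tau$. In the same way, $u\le T(Y_2^n)$ on $|z|=1/\tau$. The subharmonic function
$$u(z)-\frac{T(Y_1^n)-T(Y_2^n)}{2\log\tau}\,\log|z|$$
is therefore at most $\frac12(T(Y_1^n)+T(Y_2^n))$ on both circles. By the maximum principle, the same bound holds at $z=1$. There its value is $u(1)\ge T(J^n)$. ∎

### B. The maximizers for large $\lambda$

**Lemma 3.** Under the hypotheses of Theorem 2, there is $\lambda_0>1$, depending only on $\delta$, $L$ and $c_0$, such that $G(\lambda)=G_1(\lambda)$ for all $\lambda\ge\lambda_0$.

*Proof.* Delete the unused outputs of $W_3$, and put $K=2L\ge2$. Then
$$\sum_y\frac{(W_3(y|1)-W_3(y|0))^2}{\min_xW_3(y|x)}\le K.\tag{7}$$
Put $s=e^{1-2c_0\lambda}$ and $\epsilon=1/(4K\lambda)$. Choose $\lambda_0\ge e^{4K}$ so that $Bs^{\delta/4}\le\epsilon$ for all $\lambda\ge\lambda_0$. In particular, $s\le\epsilon\le\frac18$.

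Let $P$ maximize $F_\lambda$ at length $n$. For any $U$ we have $E\,F_\lambda(P_U)\le F_\lambda(P)$. By (1) and data processing,
$$\lambda I(U;Y_3^n)\le\tfrac12\big(I(U;Y_1^n)+I(U;Y_2^n)\big)\le I(U;X^n).\tag{8}$$

*Step 1: every letter is strongly biased.* Let $x=\min\{\Pr(X_i=0),\Pr(X_i=1)\}$. By concavity, $I(X_i;Y_{3i})\ge2xC_3$. Taking $U=X_i$ in (8) gives
$$2\lambda c_0x\le h(x)\le x\log(e/x),$$
so $x\le s$. Thus Lemma 2 applies to the output $J^n$ of a BSC($\epsilon$).

*Step 2: a variance bound.* We use the standard passage from (8) to maximal correlation [9]. For a centred function $\phi$ of $X^n$, let $\Pr(U=\pm1\mid X^n)=\frac12(1\pm t\phi)$. Letting $t\to0$ in (8) gives
$$\lambda\operatorname{Var}E[\phi\mid Y_3^n]\le\operatorname{Var}\phi.$$
Now take $\phi=E[\hat X\mid X^n]$, where $\hat X$ is any function of $Y_3^n$. Then $\operatorname{Var}\phi=\operatorname{Cov}(E[\phi\mid Y_3^n],\hat X)$, so Cauchy–Schwarz yields
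$$\operatorname{Var}E[\hat X\mid X^n]\le\lambda^{-1}\operatorname{Var}\hat X.\tag{9}$$

*Step 3: $J$ predicts much better than $Y_3$.* Fix $i$, and put $\hat X=E[X_i\mid Y_3^{i-1}]$ and $V_i=\operatorname{Var}\hat X$. For $x\in\{0,1\}^{i-1}$, let $\phi(x)$ be the mean of $\hat X$ when $x$ is sent. Extend $\phi$ to a multi-affine polynomial.

Given $x$, the variables
$$e_j=\frac{W_3(Y_{3j}|1)-W_3(Y_{3j}|0)}{W_3(Y_{3j}|x_j)}$$
are independent and centred, with variance at most $K$ by (7). Moreover, $E[\hat X\prod_{j\in S}e_j\mid x]=\partial_S\phi(x)$. Bessel's inequality gives
$$\operatorname{Var}(\hat X\mid x)\ge\sum_{S\ne\emptyset}K^{-|S|}(\partial_S\phi(x))^2.$$

Given $x$, the variables $Z_j=(J_j-\epsilon)/(1-2\epsilon)$ are independent, with means $x_j$ and variance at most $4\epsilon=1/(K\lambda)$. Expanding $\phi$ about $x$, we get
$$\operatorname{Var}(\phi(Z^{i-1})\mid x)\le\sum_{S\ne\emptyset}(K\lambda)^{-|S|}(\partial_S\phi(x))^2\le\lambda^{-1}\operatorname{Var}(\hat X\mid x).$$
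Together with (9), this gives $\operatorname{Var}\phi(Z^{i-1})\le2V_i/\lambda$.

The variables $\phi(Z^{i-1})$ and $\hat X$ have the same conditional mean given $X^n$. Hence $\operatorname{Cov}(X_i,\phi(Z^{i-1}))=\operatorname{Cov}(X_i,\hat X)=V_i$. By Cauchy–Schwarz,
$$\operatorname{Var}E[X_i\mid J^{i-1}]\ge\lambda V_i/2.\tag{10}$$

*Step 4: from variances to entropies.* Bounding relative entropy by the $\chi^2$-divergence and using (7), we get
$$T(Y_3^n)=\sum_iI(Y_{3i};Y_3^{i-1})\le K\sum_iV_i.$$
For $J$ we use the refined Pinsker inequality of [10]: for $0\le x\le1$ and $0<y<\frac12$,
$$D(\mathrm{Ber}(x)\|\mathrm{Ber}(y))\ge\frac{(x-y)^2}{1-2y}\log\frac{1-y}y.$$
The rarer value of $J_i$ has probability $y\le\epsilon+s\le2\epsilon$, so $(1-y)/y\ge\lambda$. Since $(1-2\epsilon)^2\ge\frac12$, inequality (10) gives
$$T(J^n)=\sum_iI(J_i;J^{i-1})\ge\frac{\log\lambda}2\cdot\frac\lambda2\sum_iV_i\ge\lambda T(Y_3^n).$$
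The last step uses $\log\lambda\ge4K$.

Lemma 2 and (5) now give $F_\lambda(P)\le\sum_iF_\lambda(P_{X_i})\le nG_1(\lambda)$. ∎

### C. Determining the boundary near the corner

*Proof of Theorem 2.* Write $I_k(s)$ for $I_k(\mathrm{Ber}(s))$. We have $I_3(s)\le s\log L$. The revealing output gives $\bar I(s)\ge\frac12(h(\delta s)-sh(\delta))$, so $\bar I(s)/s\to\infty$ as $s\to0$. Hence
$$\eta:=\max_s\big[\bar I(s)-\lambda_0s\log L\big]>0.$$
Let $s^*$ attain $G_1(\lambda_0)$, and let $(r_0,r_1)=(C_3-I_3(s^*),\bar I(s^*))$ be its rate pair. Then
$$r_0+r_1\ge C_3+G_1(\lambda_0)\ge C_3+\eta.$$

Suppose that $(R_0,R_1)\in\mathcal C\setminus\mathcal S$. By Lemmas 1 and 3, it satisfies (2) at $\lambda_0$ and violates (2) at some $\lambda\in[1,\lambda_0)$. Therefore
$$\lambda_0(R_0-r_0)+(R_1-r_1)\le0<\lambda(R_0-r_0)+(R_1-r_1).$$
This forces $R_0<r_0$. Since $\lambda\ge1$, the second inequality then gives $R_0+R_1>r_0+r_1\ge C_3+\eta$.

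If $C_3\ge C-\eta$, no pair in $\mathcal T$ has such a sum, so $\mathcal C=\mathcal S$. ∎

### D. The BSSC/BSC channel

Theorem 2 gives the first statement of Theorem 1(c). For $0.1\le p\le0.3$ we may take $L=9$ and $c_0=0.08$, so one choice of $\lambda_0$ and $\eta$ serves all these $p$.

For $p\le p_{max}$, both regions equal $\mathcal T$. Since $C_3$ is continuous in $p$ and equals $C$ at $p_{max}$, Theorem 2 gives the first half of Theorem 1(b).

The remaining statements need small $\lambda$ as well. For this we use the usual telescoping argument, in the concave-envelope form of [11]. Put $\Delta(s)=I_2(s)-I_3(s)$.

**Bound 2.** Let $\hat\Delta\ge\Delta$ be concave on $[0,1]$. Then $G(\lambda)\le\max_s\hat F(s)$, where
$$\hat F(s)=\tfrac12\hat\Delta(s)+\tfrac12\hat\Delta(1-s)-(\lambda-1)I_3(s).$$

*Proof.* Let $S_i=\Pr(X_i=1\mid Y_3^{i-1})$ and $S_i'=\Pr(X_i=1\mid Y_3^{i-1},Y_{2,i+1}^n)$. Telescoping $I(X^n;Y_3^{i},Y_{2,i+1}^n)$ over $i$ and applying Jensen's inequality gives
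$$I_2(P)-I_3(P)=\sum_iE\Delta(S_i')\le\sum_iE\hat\Delta(S_i).$$
Likewise, $I_1(P)-I_3(P)\le\sum_iE\hat\Delta(1-S_i)$. Also $I_3(P)=\sum_iE\,I_3(S_i)$. Combining the three relations proves the bound. ∎

Put $c=(1-\theta)/(4\theta)$. Direct differentiation gives
$$I_1''=\frac{-1}{s(2-s)},\qquad I_3''=\frac{-1}{c+s(1-s)},\qquad\Delta''=\frac{1-c-s}{(1-s^2)(c+s(1-s))}.$$
For $p\ge p_{ln}$, the function $\Delta$ is concave, and Bound 2 with $\hat\Delta=\Delta$ recovers the less noisy case. Below $p_{ln}$ we use the following claim, proved in the Appendix.

**Claim 3.** Let $0.26\le p<p_{ln}$ and $t=\frac85(1-c)=2-\frac2{5\theta}$. Let $\hat\Delta$ equal $\Delta$ on $[t,1]$, and equal the tangent to $\Delta$ at $t$ on $[0,t]$. Then $\hat\Delta$ is concave and $\hat\Delta\ge\Delta$. If $1\le\lambda\le\kappa(1-2t)$, then $\hat F$ is concave on $[0,t]$.

The function $\hat F$ is symmetric about $\frac12$ and equals the single-letter $F_\lambda$ on $[t,1-t]$. For $1\le\lambda\le\kappa(1-2t)$,
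$$\hat F'(t)=2\big(f'(1-2t)-\lambda g'(1-2t)\big)\ge0.$$
By Claim 3, $\hat F$ is then nondecreasing on $[0,t]$, so it attains its maximum in $[t,1-t]$. Hence
$$G(\lambda)=G_1(\lambda)\quad\text{for }1\le\lambda\le\kappa(1-2t).\tag{11}$$

Take a pair in $\mathcal C$ with $R_0=g(m)$, where $m\le1-2t$. Its constraint at $\lambda=\kappa(m)>1$ gives $R_1\le C-f(m)$, so the pair lies in $\mathcal S$. Since $g(1-2t)=\log2-h(p+t-2pt)$, this completes Theorem 1(c).

Finally, as $p\uparrow p_{ln}$ we have $t\to0$ and $\kappa(1-2t)\to\infty$. Once $\kappa(1-2t)\ge\lambda_0$, equation (11) and Lemma 3 together cover all $\lambda\ge1$. Lemma 1 then gives $\mathcal C=\mathcal S$, which completes Theorem 1(b). ∎

## Appendix

### A. Proof of Claim 2

The case $v=0$ is trivial, so scale to $\|v\|=1$. If $\|w\|^2\le4M$, the left side is at least
$$E\log N_\beta(Y)=\log(4M)-\delta\log\beta\ge\log\|w\|^2.$$

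Now let $\|w\|^2>4M$. Since $N_\beta(Y)\ge MY$, the argument of the logarithm is at least $\|w\|^2(1+\omega)$, where
$$\omega=\frac{2\zeta\operatorname{Re}\langle w,v\rangle+MY}{\|w\|^2}.$$
From $|\zeta|\le1/\delta$ we get $\omega\ge-\frac14$, and hence $\log(1+\omega)\ge\omega-\omega^2$. Since $E\zeta=0$ and $8\delta^{-2}=M\delta/2$,
$$E\omega^2\le\frac{8\delta^{-2}}{\|w\|^2}+\frac{2M^2\delta}{\|w\|^4}\le\frac{M\delta}{\|w\|^2}=E\omega.$$
Thus $E\log(1+\omega)\ge0$. ∎

### B. Proof of Claim 3

Here $\frac56\le c<1$ and $0<t\le\frac4{15}$. Put $\gamma=1-c$, so that $t=1.6\gamma$. The function $\Delta$ is convex on $[0,\gamma]$ and concave on $[\gamma,1]$. Hence $\hat\Delta$ is concave, and it dominates $\Delta$ provided it does so at $0$.

On $[0,t]$, the denominator of $\Delta''$ lies between $0.92c$ and $1.3c$. Also,
$$\int_0^\gamma s(\gamma-s)\,ds=\frac{\gamma^3}6,\qquad\int_\gamma^ts(s-\gamma)\,ds=0.252\,\gamma^3.$$
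Therefore
$$\Delta(0)-\hat\Delta(0)=\int_0^ts\,\Delta''(s)\,ds\le\frac{\gamma^3}c\Big(\frac1{6\cdot0.92}-\frac{0.252}{1.3}\Big)<0.$$

On $(0,t)$ we have
$$\hat F''(s)=-\frac1{2s(2-s)}+\frac{\lambda-\frac12}{c+s(1-s)}.$$
The ratio $(c+s(1-s))/(s(2-s))$ decreases in $s$, so it suffices to check the sign at $s=t$. As $c=1-\frac58t$, we need
$$2\lambda t(2-t)\le1+\tfrac{19}8t-2t^2.\tag{12}$$

We have $\mu_2=\frac13$ and $\mu_{2j}\le\frac7{27}$ for $j\ge2$. By (3),
$$f'(m)\le m\Big(\frac{20}{81}+\frac7{81(1-m^2)}\Big),\qquad g'(m)\ge\theta m.$$
Set $m=1-2t$, and use $\lambda\le\kappa(m)$ and $1/\theta=\frac52(2-t)$. This gives
$$2\lambda t(2-t)\le\frac{100}{81}\,t(2-t)^2+\frac{35}{324}\cdot\frac{(2-t)^2}{1-t}\le\frac54\,t(2-t)^2+0.45.$$
So (12) follows from $\frac{21}8t-3t^2+\frac54t^3\le0.55$. This cubic increases on $[0,\frac4{15}]$ and is below $0.52$ at the right endpoint. ∎
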